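# On the complexity of remaining feasible in inequality constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case cost of finding an approximate first-order critical point under $m$ nonconvex inequality constraints with Lipschitz continuous Jacobian. The starting point is feasible, and the objective is assumed to be bounded, with Lipschitz continuous gradient, on the feasible set only. Criticality is measured by a Fritz John test with multipliers of unit Euclidean norm. For tolerances $\epsilon$ on stationarity and of order $\epsilon^2$ on complementarity, the optimal number of evaluations is $\Theta(m^{1/4}\epsilon^{-2})$ if all evaluation points must be feasible, and $\Theta(\epsilon^{-2}\log\log m)$ otherwise. There is no trade-off between these extremes: a method that improves on the first bound by more than a constant factor must make $\Omega(\epsilon^{-2}\log\log m)$ evaluations at infeasible points. The lower bounds cover randomized algorithms using derivatives of any order, on problems whose dimension grows with $m$ and $1/\epsilon$.

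**Keywords:** evaluation complexity, lower bounds, feasible methods, inequality constraints.

## 1 Introduction

The evaluation complexity of unconstrained nonconvex minimization in high dimension is well understood. If the gradient is $L$-Lipschitz and the objective can decrease by at most $\Delta$, then of the order of $L\Delta\epsilon^{-2}$ evaluations are sufficient (Nesterov, 2004) and necessary (Carmon, Duchi, Hinder and Sidford, 2020) to reduce the gradient norm to $\epsilon$.

Cartis, Gould and Toint (2014) used a short-step homotopy to argue that nonlinear constraints change neither this order nor its independence of dimension. Their corrigendum (2017*a*) withdraws Lemma 3.5 of that paper and recovers the bound for a scaled criticality test. The method needs assumptions on the objective only near the feasible set. It does need a neighbourhood of that set, because its iterates may violate the constraints by $\epsilon$.

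We ask what it costs to remove this neighbourhood for the problem

$$\text{minimize } f(x) \quad\text{such that}\quad c(x)\ge 0, \tag{1.1}$$

where $c:\mathbb{R}^n\to\mathbb{R}^m$. Let $\mathcal F$ be the feasible set, $g$ the gradient of $f$ and $J$ the Jacobian of $c$. Norms are Euclidean or induced by the Euclidean norm, $\mathbf 1$ is the vector of ones, and $b_\pm=\max[0,\pm b]$ componentwise. We call $x$ *critical* if there is a vector $(y_0,y)\ge0$ with

$$\|(y_0,y)\|=1,\qquad \|y_0g(x)-J(x)^Ty\|\le\epsilon,\qquad \langle y,c(x)_+\rangle\le\epsilon_c. \tag{1.2}$$

For $y_0>0$, this is a KKT test scaled by the Euclidean norm of the multipliers, as in Cartis et al. (2017*a*, 2017*b*). The case $y_0=0$ includes approximate stationary points of the constraint violation. Unscaled approximate KKT points with the same tolerances also satisfy (1.2).

Suppose that $x_0\in\mathcal F$ is given and that $J$ is $L$-Lipschitz. Suppose also that, on $\mathcal F$, $g$ is $L$-Lipschitz and $f$ varies by at most $\Delta$. For $\epsilon^2/L\le\epsilon_c\le\Delta$, define

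$$D=\frac{L\Delta}{\epsilon^2},\qquad \tau=\frac{L\epsilon_c}{\epsilon^2},\qquad M=\max\left[1,\frac{\sqrt m}{\tau}\right],\qquad \Lambda=\log_2\log_2(4M). \tag{1.3}$$

We prove three statements, all with absolute constants.

1. A short-step method finds a critical point in $O(D\sqrt M)$ evaluations, all at feasible points.
2. A long-step method finds a feasible critical point in $O(D\Lambda)$ evaluations. It evaluates the constraints, but not the objective, outside $\mathcal F$.
3. For some $\kappa>0$, no algorithm succeeds on all problems with probability above $1/4$ using at most $\kappa D\sqrt M$ evaluations of which at most $\kappa D\Lambda$ are infeasible. This requires $m\ge3$, $\epsilon_c\le\kappa\Delta$ and $n$ of order $m+D\log(DM)$.

The third statement is the main result. It shows that both methods are optimal. It also shows that saving more than a constant factor on the first method requires as many infeasible evaluations, in order, as the second makes altogether.

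For $L=\Delta=1$ and $\epsilon_c=\epsilon^2$, the two bounds have orders $m^{1/4}\epsilon^{-2}$ and $\epsilon^{-2}\log\log m$. For $\epsilon_c=\epsilon$, the first has order $\epsilon^{-2}+m^{1/4}\epsilon^{-3/2}$. In both cases, a bound independent of $m$ is impossible once the assumptions on $f$ are confined to $\mathcal F$.

Several upper bounds are known for methods with feasible iterates. Boob, Deng and Lan (2025) and Jiang, He, Li, Hong and Zhang (2026) obtain $O(\epsilon^{-2})$ iterations under constraint qualifications, with problem-dependent constants. Li and Milz (2026) obtain this order of outer iterations for a Fritz John residual. Hinder and Ye (2018) use second derivatives and scale their test by the $\ell_1$ norm of the multipliers.

Less is known about lower bounds. Hamaguchi, Marumo and Takeda (2026) show that convex constraints can cancel the benefit of higher-order smoothness, but their bounds do not exceed order $\epsilon^{-2}$. Usmanova, As, Kamgarpour and Krause (2022) discuss the price of feasible evaluations in a noisy setting, and note the lack of a lower bound in the convex case. We know of no earlier lower bound for (1.2) that grows with $m$, or that bounds total and infeasible evaluations jointly.

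Section 2 describes the two methods and Section 3 bounds their cost. Section 4 constructs a random obstacle from inequality constraints, which Section 5 uses to prove the lower bound. Section 6 discusses the scope of the results.

## 2 The TM Algorithm for the inequality constrained problem

Replacing $f(x)$ by $(L/\epsilon^2)f(\epsilon x/L)$, and $c$ likewise, we may assume from now on that

$$L=\epsilon=1,\qquad \epsilon_c=\tau,\qquad \Delta=D,\qquad 1\le\tau\le D. \tag{2.1}$$

Note that $\sqrt m\le\tau M$.

Each iteration of the Target-and-Margin (TM) algorithm asks for a decrease $\mu_k$ in the linearized objective and a margin $\lambda_k$ in every constraint. The resulting system $u(s)\ge0$ is solved approximately by the Newton method of Robinson (1972). A *Newton step* replaces $s$ by $s+d$, where $d$ is the least-norm solution of $u(s)+u'(s)d\ge0$. Restoring feasibility after a step and pushing linearized constraints inwards are classical devices (Rosen, 1961; Topkis and Veinott, 1967).

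> **Algorithm 2.1: The TM algorithm**
>
> A point $x_0\in\mathcal F$ is given. For $k=1,2,\ldots$:
>
> 1. If $x_{k-1}$ is critical, stop.
> 2. Define $u_k(s)=\big(-\langle g(x_{k-1}),s\rangle-\mu_k,\;\; c(x_{k-1}+s)-\lambda_k\mathbf 1\big)$.
> 3. From $s=0$, take Newton steps for $u_k(s)\ge0$, at least one, until $\|u_k(s)_-\|\le\lambda_k$.
> 4. Set $x_k=x_{k-1}+s$.

The *short-step* variant uses

$$r_k=\frac16\min\left[\frac{k}{\sqrt m},\frac1{\sqrt M}\right],\qquad \mu_k=\frac{r_k}4,\qquad\lambda_k=\frac{r_k^2}2, \tag{2.2}$$

and the *long-step* variant uses

$$\mu_k=\mu=\frac1{500},\qquad \lambda_k=\mu\min\left[\frac k{\sqrt m},\frac1M\right]. \tag{2.3}$$

Each Newton step evaluates $c$ and $J$ at one new point, and $g$ is needed only at the $x_k$. We count evaluation points and ignore all other work.

## 3 Complexity of the TM Algorithm

Our assumptions are those of Cartis et al. (2014), with their neighbourhood replaced by $\mathcal F$ itself.

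**A.1:** $c$ is of class $C^1$ on $\mathbb{R}^n$, and $f$ is of class $C^1$ on some open set containing $\mathcal F$.

**A.2:** $J$ is $L$-Lipschitz on $\mathbb{R}^n$, and $g$ is $L$-Lipschitz on $\mathcal F$.

**A.3:** $\sup_{\mathcal F}f-\inf_{\mathcal F}f\le\Delta$.

We measure the regularity of a linear system $b+Ad\ge0$ by

$$\omega(b,A)=\min_{y\ge0,\ \|y\|=1}\left\{\|A^Ty\|+\langle y,b_+\rangle\right\}.$$

**Lemma 3.1** *If $\omega(b,A)\ge\omega_0>0$ and $\|b_-\|\le\omega_0$, then $b+Ad\ge0$ has a solution with $\|d\|\le\|b_-\|/\omega_0$.*

**Proof.** Let $r=\|b_-\|/\omega_0\le1$. If the claim fails, the compact convex set $\{b+Ad:\|d\|\le r\}$ can be strictly separated from the nonnegative orthant. This gives a unit vector $y\ge0$ with $\langle y,b\rangle+r\|A^Ty\|<0$. But the left-hand side is at least $r(\langle y,b_+\rangle+\|A^Ty\|)-\|b_-\|\ge0$. □

**Lemma 3.2** *Let $u$ have a 1-Lipschitz Jacobian, with $\omega(u(0),u'(0))\ge\frac12$ and $\|u(0)_-\|\le\frac1{20}$. Let $\|s_0\|\le\frac1{20}$ and $\nu_0=\|u(s_0)_-\|\le\frac1{160}$. Then the Newton iterates $s_i$ exist, converge to a solution of $u(s)\ge0$, and satisfy*

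$$\|s_i-s_0\|\le5\nu_0,\qquad \|u(s_i)_-\|\le\tfrac18\,20^{-2^i}.$$

**Proof.** For $\|s\|\le\frac1{10}$ and any unit vector $y\ge0$, we have $\|u'(s)^Ty\|\ge\|u'(0)^Ty\|-\frac1{10}$ and

$$\langle y,u(s)_+\rangle\ge\langle y,u(0)_+\rangle-\tfrac1{20}-\tfrac1{10}\|u'(0)^Ty\|-\tfrac1{200}.$$

Adding these inequalities gives $\omega(u(s),u'(s))\ge\frac9{20}-\frac1{10}-\frac1{20}-\frac1{200}>\frac14$.

Let $\nu_i=\|u(s_i)_-\|$. As long as $\|s_i\|\le\frac1{10}$ and $\nu_i\le\nu_0$, Lemma 3.1 yields

$$\|s_{i+1}-s_i\|\le4\nu_i,\qquad \nu_{i+1}\le\tfrac12\|s_{i+1}-s_i\|^2\le8\nu_i^2\le\nu_i/20.$$

The steps therefore have total length at most $5\nu_0\le\frac1{32}$, so both conditions persist. The conclusions follow, using $8\nu_{i+1}\le(8\nu_i)^2$. □

The usual descent inequality is not immediate from A.2, since a segment between feasible points may leave $\mathcal F$. The next lemma recovers it near non-critical points.

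**Lemma 3.3** *Suppose that A.1, A.2 and (2.1) hold, and that $x\in\mathcal F$ is not critical. Then*

$$f(x+s)\le f(x)+\langle g(x),s\rangle+\|s\|^2\quad\text{whenever } x+s\in\mathcal F \text{ and } \|s\|\le\tfrac1{20}.$$

**Proof.** Taking $y_0=0$ in (1.2) shows that $\omega(c(x),J(x))\ge1$. Let $s$ maximize

$$E(s)=f(x+s)-f(x)-\langle g(x),s\rangle-\|s\|^2$$

over the compact set of admissible $s$, and suppose that $r=\|s\|>0$.

For $t\in(0,1)$, the vector $c(x+(1-t)s)$ is within $\frac12tr^2$ of $(1-t)c(x+s)+tc(x)\ge0$. Lemma 3.2, applied to $c(x+\cdot)$, gives a feasible point $x+s_t$ with

$$\|s_t-(1-t)s\|\le\tfrac52tr^2\le\tfrac18tr.$$

Hence $\|s_t\|\le(1-\frac78t)r$ and $\|s_t-s\|\le\frac98tr$. Since $\|g(x+s)-g(x)\|\le r$, we obtain

$$E(s_t)\ge E(s)-\tfrac98tr^2+\tfrac74tr^2+o(t),$$

which contradicts maximality for small $t$. The maximum is thus $E(0)=0$. □

**Theorem 3.4** *Suppose that A.1–A.3 hold with $L$ known, that $x_0\in\mathcal F$ and that $\epsilon^2/L\le\epsilon_c\le\Delta$. Then the TM algorithm stops at a feasible critical point. The short-step variant uses at most $37D\sqrt M+1$ evaluation points, all feasible. The long-step variant uses at most $2002D\Lambda+1$ evaluation points, and evaluates $g$ only in $\mathcal F$.*

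**Proof.** We have $\|(c(x_k)-\lambda_k\mathbf 1)_-\|\le\lambda_k$, by Step 3 for $k\ge1$ and because $\lambda_0=0$ for $k=0$. Hence every $x_k$ is feasible, and

$$\|u_k(0)_-\|\le\mu_k+\sqrt m\,(\lambda_k-\lambda_{k-1})+\lambda_{k-1}. \tag{3.1}$$

Suppose that $x=x_{k-1}$ is not critical, and let $(y_0,y)\ge0$ be a unit vector. Either $\|y_0g(x)-J(x)^Ty\|>1$ or $\langle y,c(x)\rangle>\tau$. In the second case $\langle y,c(x)-\lambda_k\mathbf 1\rangle>\tau/2$, because $\sqrt m\,\lambda_k\le\sqrt m/(2M)\le\tau/2$. Thus

$$\omega(u_k(0),u_k'(0))\ge\tfrac12. \tag{3.2}$$

*Short steps.* The right-hand side of (3.1) is at most $(\frac14+\frac16+\frac1{12})r_k=\frac12r_k$. By (3.2) and Lemma 3.1, the first Newton step $s$ exists and $\|s\|\le r_k$. Then $\|u_k(s)_-\|\le\frac12r_k^2=\lambda_k$, so Step 3 ends at once.

For $t\in[0,1]$ we have

$$c(x+ts)\ge(1-t)c(x)+(t\lambda_k-\tfrac12t^2r_k^2)\mathbf 1\ge0.$$

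The segment is therefore feasible, and $f$ decreases by at least $\frac14r_k-\frac12r_k^2\ge\frac16r_k$. Fewer than $\tau\sqrt M$ iterations have $k<\sqrt{m/M}$. Each of the others decreases $f$ by at least $1/(36\sqrt M)$. The bound follows from A.3 and $\tau\le D$.

*Long steps.* Now (3.1) is at most $3\mu\le\frac1{160}$. By Lemma 3.2, Step 3 ends with $\|s\|\le15\mu\le\frac1{20}$. The first component of $u_k$ is affine, so $\langle g(x),s\rangle\le-\mu$. By Lemma 3.3, $f$ decreases by at least $\mu-225\mu^2\ge\mu/2$, and there are at most $1000D$ iterations.

Let $X_k=M\max[1,\tau/k]$, so that $\lambda_k\ge1/(500X_k)$. By Lemma 3.2, the number of Newton steps in iteration $k$ is at most

$$\lceil\log_2\log_2(4X_k)\rceil\le1+\Lambda+\log_2\max[1,\tau/k].$$

The last terms sum to at most $\tau\log_2e\le2D$. Since $\Lambda\ge1$, the total is at most $2002D\Lambda$. □

## 4 A gate made of inequality constraints

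From now on $C$ denotes absolute constants that may change from line to line. Fix a nondecreasing $C^\infty$ function $\Gamma$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Set

$$\Gamma_{a,b}(t)=\Gamma\Big(\frac{t-a}{b-a}\Big),\qquad B(t)=1-\Gamma_{1/2,1}(|t|),\qquad\alpha=\frac1{256}.$$

A gate is a system $z\ge h(t,z)$, with $z\in\mathbb{R}^\ell$, that makes it expensive to move $t$ from 0 to 1. Its parameters are a radius $R\ge4$ and integers $Q\ge8$ and $K$ such that

$$\big[\,Q=8\ \text{ or }\ \ell\ge64R^2Q^4\,\big]\quad\text{and}\quad\big[\,K=0,\ \text{ or }\ K\ge K_0\text{ and }K^{3^K}\le Q\,\big]. \tag{4.1}$$

Here $K_0\ge256$ is an absolute constant fixed in Lemma 4.1. For $K>0$, let $\delta_k=K^{-3^k}$ for $0\le k\le K$. Thus $\delta_0=1/K$, $\delta_k=\delta_{k-1}^3$ and $\delta_K\ge1/Q$.

Draw indices $i(q)$ and $i(p,k)$ independently and uniformly from $\{1,\ldots,\ell\}$, for $1\le q\le Q$ and $1\le p,k\le K$. With $e_i$ the coordinate vectors, define

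$$h(t,z)=\frac2{Q^2}\sum_{q=1}^QB(Qt-q)\,e_{i(q)}+\zeta(z)\sum_{p=1}^K\sum_{k=1}^K2\delta_k\,B(Kt-p)\,\pi_{p,k}(z)\,e_{i(p,k)}, \tag{4.2}$$

where

$$\zeta(z)=1-\Gamma_{2R,3R}(\|z\|),\qquad\pi_{p,1}=1,\qquad\pi_{p,k}(z)=\Gamma_{1/2,1}\big(z_{i(p,k-1)}/\delta_{k-1}\big)\quad(k\ge2).$$

The first sum tightens a new hidden constraint whenever $t$ advances by $1/Q$. This forces short steps on a method that stays feasible. The second sum penalizes long steps: repairing one violation uncovers a smaller one elsewhere, $K$ times in succession. Nested perturbations of this kind are a standard adversary device in information-based complexity (see Traub and Woźniakowski, 1980, for the general framework).

**Lemma 4.1** *If $K_0$ is large enough, then $h\ge0$, $h(0,z)=0$, $\|h\|\le\frac14$ and $\|\partial_zh\|\le\frac14$. The first two derivatives of $h$ are bounded by $C$.*

**Proof.** The first two properties are clear. At each $t$, at most two values of $q$ and two values of $p$ contribute to $h$ or its derivatives. The first sum is independent of $z$, has norm at most $4Q^{-2}\le\frac1{16}$, and has its first two derivatives bounded by $C$.

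In term $(p,k)$, the derivatives of order $r\le2$ of $\zeta$, $B(Kt-p)$ and $\pi_{p,k}$ are bounded by $C\delta_{k-1}^{-r}$. That term and its first two derivatives are therefore bounded by $C\delta_k\delta_{k-1}^{-2}=C\delta_{k-1}$. Summing over $k$ gives $C/K$, which is at most $\frac18$ for large $K_0$. □

A *probe* is a point $(t,z)\in[0,1]\times\mathbb{R}^\ell$, at which $h$ and all its derivatives are revealed. It is *accepted* if

$$\|z\|\le2R\quad\text{and}\quad z\ge h(t,z)-Q^{-2}\mathbf 1,$$

and *rejected* otherwise. An accepted probe with $t=1$ *opens* the gate. An opening is *cheap* if it is among the first $\alpha Q$ probes and is preceded by at most $\alpha K$ rejected probes.

**Lemma 4.2** *Under (4.1), any deterministic adaptive strategy achieves a cheap opening with probability at most $\frac1{16}$.*

**Proof.** If $Q=8$, then $\alpha Q<1$ and there is nothing to prove. We therefore assume that $\ell\ge64R^2Q^4$.

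All terms of (4.2) are nonnegative. Hence an accepted probe satisfies, for $1\le q\le Q$ and $1\le p\le K$,

$$|Qt-q|\le\tfrac12\ \Rightarrow\ z_{i(q)}\ge Q^{-2},\qquad\quad |Kt-p|\le\tfrac12\ \Rightarrow\ z_{i(p,K)}\ge\delta_K. \tag{4.3}$$

The second implication follows by induction on $k$. Indeed, $\pi_{p,k}(z)=1$ gives $z_{i(p,k)}\ge2\delta_k-Q^{-2}\ge\delta_k$, and hence $\pi_{p,k+1}(z)=1$ if $k<K$.

*A simulation.* A probe *touches* $q$ if $|Qt-q|\le1$, and touches $p$ if $|Kt-p|\le1$. At each probe we expose $i(q)$ for every touched $q$. For every touched $p$ we expose the first index not yet exposed, if any, among $i(p,1),\ldots,i(p,K)$. We answer using only those terms of (4.2) whose indices are now exposed. Conditionally on the past, the unexposed indices remain independent and uniform.

A probe is *isolated* if $t$ is farther than $2/Q$ from 0 and from the $t$-values of all earlier probes. If $q$ is an integer nearest to $Qt$, then $i(q)$ has not been exposed before such a probe. We call an isolated probe a *miss* if $\|z\|>2R$ or $z_{i(q)}<Q^{-2}$. By (4.3), every miss is rejected.

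A vector of norm at most $2R$ has at most $4R^2Q^4\le\ell/16$ components of size $Q^{-2}$ or more. Each isolated probe is therefore a miss with conditional probability at least $\frac{15}{16}$. We stop the simulation after $\lfloor\alpha Q\rfloor$ probes, or once there are more than $\alpha K$ misses.

*Accidents.* An *accident* is a probe with $\|z\|\le3R$ and $z_{i(p,k)}\ge\delta_K/2$ for some $i(p,k)$ not exposed before that probe. Such a vector $z$ has at most $36R^2Q^2\le\ell Q^{-2}$ components of that size. The probability of any accident is therefore at most $\alpha Q\cdot K^2Q^{-2}\le\alpha$.

If a probe is not an accident, all omitted terms vanish near it. This is clear for untouched $p$ and $q$. If $p$ is touched and term $(p,k)$ is omitted, then $k\ge2$ and $i(p,k-1)$ was unexposed before the probe. Hence $\|z\|>3R$ or $z_{i(p,k-1)}<\delta_{k-1}/2$, and the term vanishes nearby. Without accidents, the simulation is thus an initial part of the true run, and it contains any cheap opening.

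*The case $K=0$.* There are no accidents. Reaching $t=1$ within $\alpha Q$ probes requires an isolated probe, since $2\alpha<1$. For the opening to be cheap, the first isolated probe must not be a miss. This has probability at most $\frac1{16}$.

*The case $K\ge K_0$.* Let $I$ be the number of isolated probes. There are at most $\alpha K+1\le2\alpha K$ misses, so $\mathbb E[I]\le3\alpha K$ and $\mathbb P[I\ge K/4]\le12\alpha$. As $13\alpha<\frac1{16}$, it remains to exclude a cheap opening when $I<K/4$ and there is no accident.

Place closed intervals of radius $1/K$ around 0 and around the $t$-value of each probe. A probe that is not isolated adds at most $2/Q$ to the length of their union. This length is therefore at most $2(I+1)/K+2\alpha<1$, so some $t_*\in[0,1]$ lies in none of the intervals.

Suppose that there is a cheap opening. Let $(t,z)$ be the first accepted probe with $t>t_*$, and let $p$ be an integer nearest to $Kt$. Then $t>t_*+1/K$ and $1\le p\le K$. An earlier probe $(t',z')$ touching $p$ satisfies

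$$t'\ge t-\frac3{2K}>t_*-\frac1{2K}.$$

Since $|t'-t_*|>1/K$, it has $t'>t_*$ and was therefore rejected. There are at most $\alpha K<K$ such probes, so $i(p,K)$ is still unexposed before $(t,z)$. By (4.3), $(t,z)$ is an accident, which is a contradiction. □

## 5 A lower bound for arbitrary algorithms

An algorithm now chooses each evaluation point anywhere in $\mathbb{R}^n$, as a measurable function of a random seed and of all previous answers. An evaluation returns $f$, $c$ and all their derivatives that exist at that point. The output counts as an evaluation point.

The hard objective is a variant of the randomized chain of Carmon et al. (2020), from whom we also take the soft projection $\rho$ below. We put a gate between each pair of consecutive links. Inserting a hard subproblem between links is an idea used in min-max optimization (Li, Tian, Zhang and Jadbabaie, 2021). Our smooth selection of the last active link follows Arjevani et al. (2023).

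Let $T\ge\max[2,\tau]$ be an integer and let $w=(w_1,\ldots,w_T)$, with $w_j\in\mathbb{R}^{n_0}$. Draw $a_1,\ldots,a_T$ independently and uniformly from $\{\pm n_0^{-1/2}\}^{n_0}$. Define

$$\rho(b)=\frac b{\sqrt{1+\|b\|^2/4}},\qquad \xi_0=1,\qquad\xi_j=\langle a_j,\rho(w_j)\rangle\in(-2,2),$$

and, with $\Psi=\Gamma_{3/4,1}$,

$$F(w)=\tfrac14\|w\|^2-\sum_{j=1}^T\Psi(\xi_{j-1})(2+\xi_j).$$

**Lemma 5.1** *Let $\bar\theta=1+4\max\Psi'$. Then*

$$-4T\le F(w)\le\tfrac14\|w\|^2,\qquad\|\nabla F(w)-\tfrac12w\|\le\bar\theta\sqrt T,\qquad\|\nabla^2F(w)\|\le C.$$

*If $\xi_T<1$, then $\|\nabla_{w_j}F(w)\|\ge(1+\|w_j\|)/C$ for some $j$.*

**Proof.** We have $\|\rho'\|\le1$ and $\|\rho''\|\le C$. Each term of the sum involves at most two blocks and each block occurs in at most two terms, which bounds the Hessian. Moreover

$$\nabla_{w_j}F=\tfrac12w_j-\theta_j\rho'(w_j)a_j,\qquad\theta_j=\Psi(\xi_{j-1})+\Psi'(\xi_j)(2+\xi_{j+1})\in[0,\bar\theta],$$

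where the last term of $\theta_j$ is absent for $j=T$. This bounds the gradient, and the bounds on $F$ are immediate.

Let $j$ be the first index with $\xi_j<1$, so that $\theta_j\ge1$. With $s=\sqrt{1+\|w_j\|^2/4}$, the gradient in block $j$ is

$$G=\frac{w_j}2-\theta_j\left(\frac{a_j}s-\frac{\langle a_j,w_j\rangle}{4s^3}\,w_j\right).$$

We claim that $G\ne0$ whenever $\xi_j\le1$ and $\theta_j\in[1,\bar\theta]$. Otherwise $w_j=ra_j$ with $rs^3=2\theta_j\ge2$. But $\xi_j=r/s\le1$ then gives $s^2\le\frac43$, and hence $rs^3\le s^4\le\frac{16}9$, a contradiction.

The ratio $\|G\|/(1+\|w_j\|)$ is a fixed continuous function of the three numbers $\theta_j$, $\langle a_j,w_j\rangle$ and $\|w_j\|$. It is positive on the closed set just described and tends uniformly to $\frac12$ as $\|w_j\|\to\infty$. It is therefore bounded below by a positive absolute constant. □

Take $\ell=m-2$ and $R=4\tau$, and let $h_1,\ldots,h_{T-1}$ be independent gates. With $\gamma=\Gamma_{1/4,1/2}$, set

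$$t_j=\Gamma_{1/2,3/4}(\xi_j),\qquad S_j=\sum_{i>j}\gamma(\xi_i)^2,\qquad H(w,z)=\sum_{j=1}^{T-1}\big(1-\gamma(S_j)\big)\,h_j(t_j,z).$$

The variables are $x=(w,z,\eta)$, where $\eta$ is a scalar. With $W=8\bar\theta\sqrt T$, the $m$ constraint functions are

$$c(x)=\Big(z-H(w,z),\ \ \tfrac12(R^2-\|z\|^2),\ \ \tfrac12(W^2-\|w\|^2)\Big). \tag{5.1}$$

The origin is feasible.

**Lemma 5.2** *We have $H\ge0$, $\|H\|\le\frac14$ and $\|\partial_zH\|\le\frac14$. The first two derivatives of $H$ are bounded by $C$, so that $J$ is $C$-Lipschitz.*

**Proof.** Term $j$ of $H$ vanishes near any point where $\xi_j<\frac12$. All earlier terms vanish near any point where $\xi_j\ge\frac12$. Locally, $H$ thus consists of at most one term.

The function $S_j$ is separable over the blocks, so $\|\nabla S_j\|^2\le CS_j$ and $\|\nabla^2S_j\|\le C$. Since $\gamma$ is constant on $[\frac12,\infty)$, the first two derivatives of $\gamma(S_j)$ are bounded by $C$. The same holds for $t_j$, and Lemma 4.1 completes the proof. □

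We next show that the constraints create no critical points, feasible or infeasible, before the end of the chain.

**Lemma 5.3** *There is an absolute constant $\kappa_*\in(0,\frac1{12}]$ with the following property. Suppose that $\xi_T<1$ at $x$, and that $f$ coincides near $x$ with either $F(w)$ or $\eta$. Then every unit vector $(y_0,y)\ge0$ satisfies*

$$\chi\stackrel{\rm def}=\max\big[\,\|y_0g(x)-J(x)^Ty\|,\ \langle y,c(x)_+\rangle/\tau\,\big]>\kappa_*.$$

**Proof.** Split $y=(\bar y,y_z,y_w)$ according to (5.1). The $z$-component of the residual gives

$$\|\bar y-y_zz\|\le\chi+\tfrac14\|\bar y\|. \tag{5.2}$$

If $\|z\|\le2\tau$, then $\frac12(R^2-\|z\|^2)\ge6\tau^2$. Hence $y_z\le\chi/(6\tau)$ and $y_z\|z\|\le\chi/3$.

If $\|z\|>2\tau$, we project (5.2) on $z/\|z\|$ and use $\langle\bar y,z\rangle\le\tau\chi+\frac14\|\bar y\|$. This gives $y_z\|z\|\le\frac32\chi+\frac38\|\bar y\|$.

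In both cases, combining with $\frac34\|\bar y\|\le\chi+y_z\|z\|$ yields $\|\bar y\|\le\frac{20}3\chi$ and $y_z\le2\chi$. The remaining components of the residual now give

$$\|y_0g(x)+y_w(w,0,0)\|\le C\chi. \tag{5.3}$$

Suppose that $\|w\|\le W/2$. The last constraint then has value at least $T\ge\tau$, so $y_w\le\chi$. If $f=\eta$ near $x$, the last component of (5.3) gives $y_0\le C\chi$. If $f=F$, the block $j$ of Lemma 5.1 gives $y_0(1+\|w_j\|)\le C\chi(1+\|w_j\|)$, with the same conclusion.

Suppose instead that $\|w\|>W/2$. If $f=\eta$, the two terms in (5.3) are orthogonal. If $f=F$, then $\langle\nabla F,w\rangle/\|w\|\ge\bar\theta\sqrt T\ge1$ by Lemma 5.1. Either way, $y_0+y_w\le C\chi$.

In all cases, $1=\|(y_0,y)\|\le C\chi$. □

**Theorem 5.4** *There is an absolute constant $\kappa>0$ such that the following holds. Let $m\ge3$ and $\epsilon^2/L\le\epsilon_c\le\kappa\Delta$, and let a possibly randomized algorithm be given.*

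*(i) There is a problem (1.1) with $m$ constraints and $n=O(m+D\log(DM))$ variables, satisfying A.1–A.3 with $f\in C^1(\mathbb{R}^n)$ and $x_0=0\in\mathcal F$, on which the following event has probability at most $\frac14$: the algorithm reaches a critical point within $\kappa D\sqrt M$ evaluations, at most $\kappa D\Lambda$ of which are at infeasible points.*

*(ii) If $\kappa D\Lambda$ is replaced by $\kappa D$, then $f$ may in addition be chosen $C^\infty$, bounded below and with $L$-Lipschitz gradient on all of $\mathbb{R}^n$.*

*Both statements remain true if A.1–A.3 are required on $\{x:\|c(x)_-\|\le\epsilon^2/(LM)\}$ and only points outside this set count as infeasible.*

**Proof.** *Parameters.* Let $Q=\max[8,\lfloor\sqrt M/8\rfloor]$. If $Q>8$, then $M=\sqrt m/\tau$ and $64R^2Q^4\le m/4\le\ell$. Let $K$ be the largest integer allowed by (4.1). Then $Q<\bar K^{3^{\bar K}}$ for $\bar K=\max[K_0,K+1]$, and consequently

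$$\sqrt M/16\le Q\le8\sqrt M,\qquad \max[1,\alpha K]\ge\Lambda/C. \tag{5.4}$$

The integer $T$ is chosen below. Define

$$N_1=\tfrac14\alpha Q(T-1),\qquad N_2=\tfrac14\max[1,\alpha K](T-1),$$

$$n_0=\lceil128\ln(16QT^2)\rceil,\qquad\sigma=2^{-QT-5}Q^{-2}.$$

*The objective.* Draw $\beta$ uniformly from $[\frac12Q^{-2},Q^{-2}]$, all random data being mutually independent. With $v(x)=\|c(x)_-\|$, set

$$f(x)=F(w)+\Gamma_{\beta,\beta+\sigma}\big(v(x)\big)\big(\eta-F(w)\big).$$

Since $v$ is $C^1$ where it is positive, $f$ is $C^1$ everywhere. On $\{v\le\frac12Q^{-2}\}$, $f$ and its gradient agree with those of $F$. There we also have $\|w\|^2\le W^2+1$, so $f$ varies by at most $CT$.

*Scaling.* Let $L_*\ge1$ be an absolute Lipschitz constant for $\nabla F$ and $J$. We give the algorithm the functions

$$\frac{L_*}{\kappa_*^2}\,f\Big(\frac{\kappa_*x}{L_*}\Big)\quad\text{and}\quad\frac{L_*}{\kappa_*^2}\,c\Big(\frac{\kappa_*x}{L_*}\Big).$$

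Their Lipschitz constants are at most 1, as (2.1) requires. A critical point of this problem corresponds to a point with $\chi\le\kappa_*$ for some unit multiplier. A violation of at most $1/M$ corresponds to $v\le1/(144M)\le\frac12Q^{-2}$.

Assumption A.3 holds on this enlarged set if $T=\lfloor D/C\rfloor$ for a suitable $C$. Since $D\ge\tau/\kappa$, we have $T\ge\max[2,\tau]$ when $\kappa$ is small. By (5.4), we then also have $N_1\ge\kappa D\sqrt M$ and $N_2\ge\kappa D\Lambda$. The dimension $n=Tn_0+m-1$ has the stated order.

We return to the unscaled functions. Call a run *successful* if it reaches a point admitting $\chi\le\kappa_*$ within $N_1$ evaluations, at most $N_2$ of which have $v>Q^{-2}$. It suffices to show that, for each fixed seed, success has probability at most $\frac14$ over the random problem. Averaging over the seed then yields a single problem with the required property.

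*A simulation.* Let $F^j$, $c^j$ and $v^j$ be obtained from $F$, $c$ and $v$ by replacing $\xi_i$ by 0 for all $i>j$. The simulation begins in stage 1. An evaluation at $x$ during stage $j$ is treated as the probe $(t_j,z)$ of $h_j$, and is answered as follows.

- The constraints are reported as $c^j$.
- If $v^j(x)\ge\beta$, the objective is reported as $\eta$.
- Otherwise it is reported as $F^{j+1}$ if the probe opens the gate, and as $F^j$ if it does not.

An opening ends the stage. The simulation stops when stage $T-1$ ends, or after $\lfloor N_1\rfloor$ evaluations.

In $c^j$, the gate $h_j$ has weight 1 and the other terms of $H$ are nonnegative. Using also the constraint on $\|z\|$, we obtain

$$v^j(x)\le Q^{-2}\quad\Rightarrow\quad\text{the probe }(t_j,z)\text{ is accepted}. \tag{5.5}$$

An evaluation in stage $j$ is *regular* if $\xi_i<\frac14$ for all $i>j$ and $v^j(x)\notin[\beta,\beta+\sigma]$. Regular evaluations are answered correctly. Indeed, $c=c^j$ and $F=F^{j+1}$ near $x$, and $f=\eta$ near $x$ if $v(x)>\beta+\sigma$. If $v(x)<\beta$, then $f=F$ near $x$ and the probe is accepted. If it does not open the gate, then $t_j<1$, so that $\xi_j<\frac34$ and $F=F^j$ near $x$.

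*Three unlikely events.* First, the points evaluated in stages $j<i$ are chosen without using $a_i$. Since $\|\rho\|\le2$, Hoeffding's inequality shows that each has $\xi_i\ge\frac14$ with probability at most $e^{-n_0/128}$. The probability that this happens for any evaluation and any $i$ is at most $QT^2e^{-n_0/128}\le\frac1{16}$.

Second, fix all data except $\beta$. The simulation uses $\beta$ in one comparison per evaluation, so fewer than $2^{QT}$ values $v^j(x)$ can arise as $\beta$ varies. The probability that one of them lies in $[\beta,\beta+\sigma]$ is at most $2^{QT}\cdot2Q^2\sigma=\frac1{16}$.

Third, fix all data except $h_j$. The stages before $j$ do not depend on $h_j$, because $h_j(0,\cdot)=0$. In stage $j$, the answers depend on $h_j$ only through its value and derivatives at the probes. Stage $j$ is thus a strategy covered by Lemma 4.2, and it ends with a cheap opening with probability at most $\frac1{16}$. By Markov's inequality, the probability that at least $(T-1)/2$ stages do so is at most $\frac18$.

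*Conclusion of (i).* With probability at least $\frac34$, none of these events occurs. Every simulated evaluation is then regular, and the simulation agrees with the true run. Each simulated point has $\xi_T<\frac14$, and hence $\chi>\kappa_*$ by Lemma 5.3.

A successful run must therefore complete all $T-1$ stages within its budgets. At most $(T-1)/4$ stages can contain more than $\alpha Q$ probes. A stage with more than $\alpha K$ rejected probes has at least $\max[1,\alpha K]$ of them, each with $v>Q^{-2}$ by (5.5). At most $(T-1)/4$ stages can be of this kind. Hence at least $(T-1)/2$ stages end with a cheap opening, which we have excluded.

*Proof of (ii).* Take $K=0$ and $f=F$, so that $N_2=(T-1)/4\ge\kappa D$. End stage $j$ at the first evaluation with $t_j=1$, whether its probe is accepted or not. Report $F^{j+1}$ at that evaluation and $F^j$ at the others. These answers are correct whenever $\xi_i<\frac14$ for all $i>j$, and the second unlikely event is no longer needed.

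A completed stage with at most $\alpha Q$ probes, none of them rejected, ends with a cheap opening. The same count therefore completes the proof. □

## 6 Conclusions

Theorems 3.4 and 5.4 determine, up to absolute constants, which pairs of budgets for total and infeasible evaluations suffice under A.1–A.3. One must allow either of the order of $D\sqrt M$ evaluations, or of the order of $D\Lambda$ infeasible ones. Even with an objective that is smooth everywhere, a method that stays feasible needs of the order of $D\sqrt M$ evaluations.

The neighbourhood used by Cartis et al. (2014) is thus essential to their dimension-free bound. Since $M$ can be arbitrarily large, the last statement of Theorem 5.4 also shows that an $O(\epsilon^{-2})$ bound uniform in $m$ is impossible if the assumptions on $f$ hold only up to a violation of $o(\epsilon^2)$.

The lower bound has three restrictions.

- It uses the Euclidean normalization in (1.2), and does not apply to the weaker test with multipliers of unit $\ell_1$ norm. That test, however, accepts the origin under the constraints $x\ge0$ for every objective once $m\ge\epsilon^{-2}$.
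- The number of variables grows with $m$ and $D$.
- In the hard problems, the Jacobian of the first $m-2$ constraints has singular values of order $\epsilon$.

We leave open the optimal dependence on $m$ under a uniform constraint qualification, and the corresponding question when higher derivatives are Lipschitz continuous.
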